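# Critical moments for consistency and divergence of the two-stage generalized least squares estimator in the growth curve model

Claude

*Autonomous unpublished manuscript*

Consider the growth curve model $\mathbf Y=\mathbf{X\Theta Z}'+\boldsymbol{\mathcal E}$, where $\mathbf Z$ is $p\times q$, $\mathbf X'\mathbf X/n$ has a positive definite limit, and the errors have mean zero and a finite moment of order $r\in[1,2)$. Ordinary least squares is then strongly consistent. We show that the two-stage generalized least-squares estimator of $\boldsymbol\gamma=\mathbf{C\Theta D}'$ has error $o(n^{2/r-3/2})$ almost surely. Under a condition that excludes contrasts, it is consistent for every such error law if and only if $r\ge4/3$. A second threshold depends on $k=p-q$. Some error law makes the estimator tend to infinity almost surely if and only if $k\ge2$ and $r\le r_k$, where the explicit numbers $r_k$ increase from $r_2=10/9$ to $4/3$. More generally, we find the exact exponent of the best rate that can be guaranteed along a subsequence of sample sizes.

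## 1. Introduction

The growth curve model of Potthoff and Roy [14] has the form

$$\mathbf Y=\mathbf{X\Theta Z}'+\boldsymbol{\mathcal E}.\tag{1}$$

Here $\mathbf Y$ is the $n\times p$ data matrix, the $m\times q$ matrix $\boldsymbol\Theta$ is unknown, and $\mathbf Z$ is a given $p\times q$ matrix of rank $q<p$. The rows $\mathbf x_1',\ldots,\mathbf x_n'$ of $\mathbf X$ are the first $n$ terms of a fixed sequence, and throughout

$$\lim_{n\to\infty}n^{-1}\mathbf X'\mathbf X=\mathbf R\quad\text{with }\mathbf R\text{ positive definite}.\tag{2}$$

The rows $\boldsymbol{\mathcal E}_1',\boldsymbol{\mathcal E}_2',\ldots$ of the error matrix are independent with a common law $\mathcal G$. The two-stage estimator of $\boldsymbol\gamma=\mathbf{C\Theta D}'$ is generalized least squares with the residual covariance matrix in place of the true one.

Several lines of earlier work bear on this estimator. Khatri [10] obtained it by normal maximum likelihood, and Rao [15] by covariance adjustment. Hu and Yan [8] proved weak consistency and asymptotic normality under (2) for continuous error laws with a finite covariance matrix. Hu, Yan and You [9] extended these results to additive models. A special case is the control variate estimator of a mean, which Glynn and Szechtman [6] and Portier and Segers [13] studied for square integrable variables.

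For infinite variance, the consistency of ordinary least squares was studied by Chen [1]. Self-normalized sums are also well understood; see Giné, Götze and Mason [5], Griffin [7] and, for Hotelling's statistic, Wang and Zhou [17]. We know of no work, however, that determines how many moments the two-stage estimator needs for consistency.

The question is natural because $\boldsymbol\Theta$ is defined by the mean alone, and the estimator can be computed whether or not a covariance matrix exists. In this paper we answer it. Put $k=p-q$ and, for $k\ge2$,

$$r_k=\frac{2+2\mu_k}{2+\mu_k},\qquad \mu_k=(k-1)k^{-k/(k-1)}.\tag{3}$$

Thus $r_2=10/9$, $r_3\approx1.161$, $r_4\approx1.191$ and $r_k\uparrow4/3$. Suppose that the errors have a density and a finite moment of order $r\ge1$, and that $\boldsymbol\gamma$ is not asymptotically a contrast, in the sense of (18) below. Then there are three regimes.

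- If $r\ge4/3$, the estimator is always strongly consistent.
- If $r_k<r<4/3$, or if $k=1$ and $r<4/3$, it may be almost surely unbounded. It nevertheless always converges to $\boldsymbol\gamma$ along some nonrandom sequence of sample sizes.
- If $k\ge2$ and $r\le r_k$, it may tend to infinity almost surely along the whole sequence.

Four sections follow. Section 2 fixes the notation and separates the effect of estimating the covariance matrix. Section 3 proves consistency. Section 4 treats convergence along subsequences. Section 5 constructs error laws which show that the exponents in Sections 3 and 4 are exact, and the three regimes are collected in Corollary 5.3.

## 2. Preliminaries

We write $\|\mathbf A\|=\{\operatorname{tr}(\mathbf A'\mathbf A)\}^{1/2}$, $\mathbf P_A$ for the orthogonal projection onto the column space of $\mathbf A$, and $\mathbf Q=\mathbf I_n-\mathbf P_X$. For symmetric matrices, $\mathbf A\le\mathbf B$ means that $\mathbf B-\mathbf A$ is nonnegative definite. The expectation of $\xi$ over an event $\mathcal A$ is $\mathrm E[\xi;\mathcal A]$. The letter $c$ denotes positive nonrandom constants, which may depend on the model and the error law but not on running indices. We take $n\ge m+p$ so large that $\mathbf X$ has full rank.

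For $1\le r<2$, let $\mathscr G_r$ be the class of laws on $\Re^p$ with a Lebesgue density, mean zero and a finite $r$th absolute moment. These classes decrease as $r$ increases. Because of the density, $\hat{\boldsymbol\Sigma}=\mathbf Y'\mathbf{QY}/(n-m)$ is nonsingular with probability 1. The two-stage estimators are

$$\hat{\boldsymbol\Theta}_n=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf Y\hat{\boldsymbol\Sigma}^{-1}\mathbf Z(\mathbf Z'\hat{\boldsymbol\Sigma}^{-1}\mathbf Z)^{-1},\qquad\hat{\boldsymbol\gamma}_n=\mathbf C\hat{\boldsymbol\Theta}_n\mathbf D'.\tag{4}$$

We use the abbreviations

$$a=1/r,\qquad b=a-\tfrac12,\qquad\kappa=1-a,$$

so that $b>0$, $\kappa\ge0$ and $b+\kappa=1/2$. Define

$$\tau_k(r)=\inf_{\rho\ge1}\,(\kappa\rho+b\rho^{1-k}),\qquad\omega_k(r)=b-\tau_k(r).\tag{5}$$

Carrying out the minimization gives

$$\omega_k(r)=\begin{cases}\dfrac1r-1,& r\ge\dfrac{2k}{k+1},\\[3mm] b-k\,b^{1/k}\Bigl(\dfrac{\kappa}{k-1}\Bigr)^{1-1/k},&1\le r<\dfrac{2k}{k+1}.\end{cases}\tag{6}$$

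Let $\mathbf K=\mathbf Z(\mathbf Z'\mathbf Z)^{-1}$, and let $\mathbf Z_\perp$ be a $p\times k$ matrix of full rank with $\mathbf Z'\mathbf Z_\perp=\mathbf 0$. Put $\mathbf U=\boldsymbol{\mathcal E}\mathbf K$ and $\mathbf V=\boldsymbol{\mathcal E}\mathbf Z_\perp$, with rows $\mathbf u_i'$ and $\mathbf v_i'$. Since $[\mathbf K,\mathbf Z_\perp]$ is nonsingular, the pair $(\mathbf u_i,\mathbf v_i)$ can be given any law in $\mathscr G_r$. The first lemma is the covariance adjustment formula of [10, 15].

**Lemma 2.1.** *With $\mathbf B=(\mathbf V'\mathbf{QV})^{-1}\mathbf V'\mathbf{QU}$,*

$$\hat{\boldsymbol\Theta}_n-\boldsymbol\Theta=(\mathbf X'\mathbf X)^{-1}\mathbf X'(\mathbf U-\mathbf{VB}).\tag{7}$$

**Proof.** Let $\mathbf S=\boldsymbol{\mathcal E}'\mathbf Q\boldsymbol{\mathcal E}=(n-m)\hat{\boldsymbol\Sigma}$ and $\mathbf H=\mathbf S^{-1}\mathbf Z(\mathbf Z'\mathbf S^{-1}\mathbf Z)^{-1}$. Since $\mathbf Z'\mathbf H=\mathbf I=\mathbf Z'\mathbf K$, the left side of (7) is $(\mathbf X'\mathbf X)^{-1}\mathbf X'\boldsymbol{\mathcal E}\mathbf H$, and $\mathbf H=\mathbf K-\mathbf Z_\perp\mathbf B$ for some $\mathbf B$. The equation $\mathbf Z_\perp'\mathbf{SH}=\mathbf 0$ identifies $\mathbf B$. □

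The next lemma follows from the usual truncation proof of the Marcinkiewicz–Zygmund strong law. That law is the first assertion of (8) when $\mathbf X=\mathbf 1_n$.

**Lemma 2.2.** *Let $\mathcal G\in\mathscr G_r$. Almost surely,*

$$\|\mathbf X'\boldsymbol{\mathcal E}\|=o(n^a),\qquad\|\mathbf P_X\boldsymbol{\mathcal E}\|=o(n^b),\qquad\|\boldsymbol{\mathcal E}\|=o(n^a).\tag{8}$$

*Moreover, for some $c_0>0$, the events*

$$\Omega_n=\{\mathbf V'\mathbf{QV}\ge\tfrac12\mathbf V'\mathbf V\ge c_0n\mathbf I_k\}$$

*almost surely occur for all large $n$.*

**Proof.** Let $e_i$ be a fixed coordinate of $\boldsymbol{\mathcal E}_i$ and $e_i^*=e_i1\{|e_i|\le i^a\}$. Almost surely $e_i=e_i^*$ for all large $i$. Summing over dyadic blocks and using (2), we have $\sum_{i\ge y}\|\mathbf x_i\|^2i^{-2a}\le cy^{1-2a}$ for $y\ge1$. Hence

$$\sum_i\|\mathbf x_i\|^2i^{-2a}\mathrm E(e_i^*)^2\le c\,\mathrm E[e_1^2\max(1,|e_1|)^{r-2}]<\infty.$$

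Kolmogorov's convergence criterion and Kronecker's lemma give $\sum_{i\le n}\mathbf x_i(e_i^*-\mathrm Ee_i^*)=o(n^a)$. Also,

$$|\mathrm Ee_i^*|\le i^{a-1}\mathrm E[|e_1|^r;|e_1|>i^a]=o(i^{a-1}),$$

so $\sum_{i\le n}\mathbf x_i\mathrm Ee_i^*=o(n^a)$ by the Cauchy–Schwarz inequality. This proves the first assertion of (8), and the second follows from (2). The third follows from

$$\|\boldsymbol{\mathcal E}\|^2\le\max_{i\le n}\|\boldsymbol{\mathcal E}_i\|^{2-r}\sum_{i\le n}\|\boldsymbol{\mathcal E}_i\|^r=o(n^{2a-1})\,O(n).$$

Finally, $\mathrm E[\mathbf v_1\mathbf v_1';\|\mathbf v_1\|\le y]$ is positive definite for large $y$. By the strong law, $\mathbf V'\mathbf V\ge2c_0n\mathbf I$ eventually, while $\mathbf V'\mathbf P_X\mathbf V=o(n^{2b})=o(n)$. □

In particular, the ordinary least-squares estimator $(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf{YK}$ has error $o(n^{1/r-1})$ almost surely. The remaining term of (7) is governed by the self-normalized quantity

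$$T_n=\|\mathbf P_X\mathbf P_V\|=\|(\mathbf X'\mathbf X)^{-1/2}\mathbf X'\mathbf V(\mathbf V'\mathbf V)^{-1/2}\|.\tag{9}$$

**Lemma 2.3.** *Let $\mathcal G\in\mathscr G_r$. On $\Omega_n$,*

$$\|\mathbf{VB}\|\le\sqrt2\,\|\mathbf U\|,\qquad\|(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf{VB}\|\le cn^{-1/2}T_n\|\mathbf U\|.\tag{10}$$

*Consequently, almost surely,*

$$\|\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma\|\le o(n^{-\kappa})+o(n^b)\,T_n.\tag{11}$$

**Proof.** Since $\mathbf{QVB}=\mathbf P_{QV}\mathbf U$, on $\Omega_n$ we have $\|\mathbf{VB}\|^2\le2\|\mathbf{QVB}\|^2\le2\|\mathbf U\|^2$. Next, $\mathbf X'\mathbf{VB}=\mathbf X'\mathbf P_X\mathbf P_V\mathbf{VB}$ and $\|(\mathbf X'\mathbf X)^{-1}\mathbf X'\|\le cn^{-1/2}$. This proves (10), and (11) follows from (7) and (8). □

## 3. Consistency

When the variance is infinite, $\hat{\boldsymbol\Sigma}$ has no finite limit, so the continuity argument of [8] is unavailable. Inequality (11) takes its place.

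**Theorem 3.1.** *If $\mathcal G\in\mathscr G_r$, then $\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma=o(n^{2/r-3/2})$ almost surely. In particular, $\hat{\boldsymbol\gamma}_n$ is strongly consistent whenever $\mathcal G\in\mathscr G_{4/3}$.*

**Proof.** On $\Omega_n$, (9) gives $T_n\le c\|\mathbf X'\mathbf V\|/n$, which is $o(n^{-\kappa})$ by (8). Now apply (11) and note that $b-\kappa=2/r-3/2$. □

The loss relative to ordinary least squares depends on the design through the vector

$$\mathbf h_n=\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf 1_n.$$

We call $\boldsymbol\gamma$ a *contrast* if $\mathbf h_n=\mathbf 0$ for all large $n$. The next proposition shows that a first moment suffices for weak consistency of contrasts. The same holds for symmetric errors, by the sign-change argument of Eaton and Efron [2].

**Proposition 3.2.** *If $\mathcal G\in\mathscr G_r$, then*

$$\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma=o_P\bigl(n^{1/r-1}+\|\mathbf h_n\|\,n^{2/r-3/2}\bigr).$$

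*If $\mathbf v_1$ is symmetric about the origin, the second term can be omitted.*

**Proof.** Let $\mathbf w'$ be a row of $\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf X'$, so that $\|\mathbf w\|^2=O(1/n)$ and $|\mathbf w'\mathbf 1_n|\le\|\mathbf h_n\|$. By (8) and (10), $\|\mathbf w'\mathbf{VB}\|\le\|\mathbf P_V\mathbf w\|\,o(n^a)$ almost surely.

The matrix $\mathrm E\mathbf P_V$ is nonnegative definite, has trace $k$ and commutes with every permutation matrix. On the orthogonal complement of $\mathbf 1_n$ it therefore acts as a scalar not exceeding $k/(n-1)$. Also, eventually, $\|\mathbf P_V\mathbf 1_n\|\le cn^{-1/2}\|\mathbf V'\mathbf 1_n\|=o(n^b)$. Splitting $\mathbf w$ into its components orthogonal and parallel to $\mathbf 1_n$, we get

$$\|\mathbf P_V\mathbf w\|=O_P(n^{-1}+\|\mathbf h_n\|n^{b-1}).$$

Under symmetry, $\mathrm E\mathbf P_V$ also commutes with every diagonal sign matrix. It then equals $(k/n)\mathbf I_n$, and $\|\mathbf P_V\mathbf w\|=O_P(n^{-1})$. Both assertions follow from (7) and (8). □

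## 4. Convergence along subsequences

We now ask how small the error must be at the most favourable sample sizes. We first need a nonrandom substitute for the covariance matrix at sample size $2^i$. We use a regularized form of the Huber-type scatter functional studied by Maronna [12].

**Lemma 4.1.** *Let $\mathbf v$ be a random vector in $\Re^k$ with $\mathrm E\|\mathbf v\|^r<\infty$. There are matrices $\mathbf I\le\boldsymbol\Gamma_0\le\boldsymbol\Gamma_1\le\cdots$ with $\boldsymbol\Gamma_i\le c4^{bi}\mathbf I$ such that, with $\xi_i=\mathbf v'\boldsymbol\Gamma_i^{-1}\mathbf v$,*

$$\boldsymbol\Gamma_i=\mathbf I+\mathrm E[\mathbf{vv}'\min(1,2^i/\xi_i)],\qquad\mathrm E\min(\xi_i,2^i)\le k.\tag{12}$$

**Proof.** For positive definite $\boldsymbol\Gamma$, put

$$\Phi_i(\boldsymbol\Gamma)=\mathbf I+\mathrm E[\mathbf{vv}'\min\{1,2^i/(\mathbf v'\boldsymbol\Gamma^{-1}\mathbf v)\}],$$

the integrand being zero at $\mathbf v=\mathbf 0$. This is nondecreasing in $\boldsymbol\Gamma$ and in $i$. If $\lambda=c4^{bi}$ with $c$ large, then

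$$\Phi_i(\lambda\mathbf I)\le\{1+\mathrm E\min(\|\mathbf v\|^2,2^i\lambda)\}\mathbf I\le\{1+c^{1-r/2}4^{bi}\mathrm E\|\mathbf v\|^r\}\mathbf I\le\lambda\mathbf I.$$

So the iterates of $\Phi_i$ started at $\mathbf I$ increase and stay below $\lambda\mathbf I$. By dominated convergence their limit $\boldsymbol\Gamma_i$ is a fixed point. Comparing iterates gives $\boldsymbol\Gamma_i\le\boldsymbol\Gamma_{i+1}$. For the inequality in (12), multiply the fixed point equation by $\boldsymbol\Gamma_i^{-1}$ and take traces. □

For $\mathcal G\in\mathscr G_r$, apply the lemma to $\mathbf v=\mathbf v_1$. For $j>i$, let $\lambda(i,j)\ge1$ be the largest eigenvalue of $\boldsymbol\Gamma_i^{-1}\boldsymbol\Gamma_j$, and put

$$d_i=\sum_{j>i}\{2^{-j}\lambda(i,j)\}^{1/2}.\tag{13}$$

**Lemma 4.2.** *For $n\ge2^i$ and $L\ge1$,*

$$P(\{T_n>Ld_i\}\cap\Omega_n)\le c\,(2^i/n+1/L).$$

**Proof.** Let $\mathbf z_\nu=\boldsymbol\Gamma_i^{-1/2}\mathbf v_\nu$ and $\tilde{\mathbf z}_\nu=\mathbf z_\nu\min(1,2^{i/2}/\|\mathbf z_\nu\|)$. By (12),

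$$\mathrm E\tilde{\mathbf z}_\nu\tilde{\mathbf z}_\nu'=\mathbf I-\boldsymbol\Gamma_i^{-1},\qquad\mathrm E\|\tilde{\mathbf z}_\nu\|^4\le k2^i.$$

By Chebyshev's inequality, with probability at least $1-4k2^i/n$, the matrix $n^{-1}\sum_{\nu\le n}\tilde{\mathbf z}_\nu\tilde{\mathbf z}_\nu'$ lies within distance $1/2$ of its mean. In that case $\mathbf I+\mathbf V'\mathbf V/n\ge\boldsymbol\Gamma_i/2$. If $\Omega_n$ also occurs, then $\boldsymbol\Gamma_i\le c\mathbf V'\mathbf V/n$, and (9) gives

$$T_n\le c\,\Bigl\|n^{-1}\sum_{\nu\le n}\mathbf x_\nu\mathbf z_\nu'\Bigr\|.\tag{14}$$

Split $\mathbf z_\nu$ according to whether $\|\mathbf z_\nu\|^2\le2^i$. Since $\mathrm E\mathbf z_\nu=\mathbf 0$, we may centre both parts. Use second moments for the bounded part and first moments for the other. By (2) and (12), the right side of (14) then has expectation at most

$$c\,\bigl(n^{-1/2}+\mathrm E[\xi_i^{1/2};\xi_i>2^i]\bigr).\tag{15}$$

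The events $\mathcal A_j=\{\xi_j\le2^j\}$ increase to the whole sample space. By (12), $P(\mathcal A_j^c)\le k2^{-j}$ and $\mathrm E[\mathbf{vv}';\mathcal A_j]\le\boldsymbol\Gamma_j$. For $j>i$, the Cauchy–Schwarz inequality yields

$$\mathrm E[\xi_i^{1/2};\mathcal A_j\setminus\mathcal A_{j-1}]\le\{k2^{1-j}\operatorname{tr}(\boldsymbol\Gamma_i^{-1}\boldsymbol\Gamma_j)\}^{1/2}\le\sqrt2\,k\,\{2^{-j}\lambda(i,j)\}^{1/2}.$$

Since also $n^{-1/2}\le2^{-i/2}\le d_i$, the quantity (15) is at most $cd_i$. Markov's inequality finishes the proof. □

Thus $T_n$ is likely to be large only when the matrices $\boldsymbol\Gamma_j$ have a large jump ahead. The next lemma shows that the dimension $k$ limits how often this can happen. The telescoping of determinants in its proof is a familiar device in stochastic regression (Lai and Wei [11]). The final step is the standard ratio argument for delay difference inequalities (Erbe and Zhang [3]).

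**Lemma 4.3.** *Let $r>1$ and $0<\tau<\tau_k(r)$. Then $d_i\le2^{-\tau i}$ for infinitely many $i$.*

**Proof.** Choose $\sigma\in(b,1/2)$ so close to $1/2$ that

$$(\sigma-b)\rho+b\rho^{1-k}>\tau\qquad\text{for all }\rho\ge1.\tag{16}$$

This is possible because the left side is at least $(\sigma-b)\tau_k(r)/\kappa$.

If $i$ is large and $\lambda(i,j)\le4^{\sigma j-\tau i}$ for every $j>i$, then $d_i\le2^{-\tau i}$ by (13). So, if the lemma is false, there are positive integers $t_0<t_1<\cdots$ with

$$\lambda_j:=\lambda(t_{j-1},t_j)>4^{\sigma t_j-\tau t_{j-1}},\qquad j\ge1.$$

Let $\mathbf e_j$ be a unit eigenvector of $\boldsymbol\Gamma_{t_{j-1}}^{-1/2}\boldsymbol\Gamma_{t_j}\boldsymbol\Gamma_{t_{j-1}}^{-1/2}$ for the eigenvalue $\lambda_j$, and set $\mathbf w_j=(\lambda_j-1)^{1/2}\boldsymbol\Gamma_{t_{j-1}}^{1/2}\mathbf e_j$. Then

$$\mathbf w_j\mathbf w_j'\le\boldsymbol\Gamma_{t_j}-\boldsymbol\Gamma_{t_{j-1}},\qquad1+\mathbf w_j'\boldsymbol\Gamma_{t_{j-1}}^{-1}\mathbf w_j=\lambda_j.$$

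Put $\mathbf A_J=\mathbf I+\sum_{j=1}^J\mathbf w_j\mathbf w_j'$, so that $\mathbf A_J\le\boldsymbol\Gamma_{t_J}$. It follows that

$$\det\mathbf A_J=\prod_{j=1}^J(1+\mathbf w_j'\mathbf A_{j-1}^{-1}\mathbf w_j)\ge\prod_{j=1}^J\lambda_j.$$

On the other hand, let $J\ge k$ and $0\le l<k$. The matrix $\mathbf A_J-\mathbf A_{J-l}$ has rank at most $l$. Hence the $(l+1)$th largest eigenvalue of $\mathbf A_J$ is at most the largest eigenvalue of $\mathbf A_{J-l}$, which is at most $c4^{bt_{J-l}}$. Comparing the two bounds on the determinant, we get

$$\sum_{j=1}^J(\sigma t_j-\tau t_{j-1})\le b\,(t_J+\cdots+t_{J-k+1})+c.$$

In terms of $s_J=t_0+\cdots+t_J$, this reads

$$(\sigma-b)s_J+bs_{J-k}\le\tau s_{J-1}+c.\tag{17}$$

Divide by $s_{J-1}$, which tends to infinity. Then $\rho=\limsup s_J/s_{J-1}$ lies in $[1,\infty)$, and $\liminf s_{J-k}/s_{J-1}\ge\rho^{1-k}$. So (17) implies $(\sigma-b)\rho+b\rho^{1-k}\le\tau$, contrary to (16). □

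These lemmas give the main result of the section.

**Theorem 4.4.** *Let $\mathcal G\in\mathscr G_r$ and $\omega>\omega_k(r)$. There are nonrandom integers $n_1<n_2<\cdots$ such that*

$$\hat{\boldsymbol\gamma}_{n_j}-\boldsymbol\gamma=o(n_j^\omega)\quad\text{almost surely}.$$

*If $k=r=1$, this also holds for $\omega=\omega_1(1)=0$.*

**Proof.** Suppose first that $r>1$. Choose $\tau\in(0,\tau_k(r))$ with $b-\tau<\omega$. For each index $i$ supplied by Lemma 4.3, take $n=i^22^i$ and $L=i^2$ in Lemma 4.2. By the Borel–Cantelli lemma and Lemma 2.2, almost surely

$$T_n\le i^22^{-\tau i}=O(n^{-\tau}\log^3n)$$

for all large $n$ of this form. Since $\omega_k(r)\ge-\kappa$, the assertion follows from (11).

If $r=1$ and $k\ge2$, then $\omega_k(1)=1/2$ and Theorem 3.1 applies.

It remains to treat $k=r=1$ with $\omega=0$. Now $v=v_1$ and the $\Gamma_i$ are scalars. Put $\alpha_i=(2^{-i}\Gamma_i)^{1/2}$ and $y_i=2^i\alpha_i$. Dividing the equation in (12) by $y_i$ gives

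$$\alpha_i=1/y_i+\mathrm E\min(v^2/y_i,\,y_i).$$

As $y_{i+1}\ge\sqrt2\,y_i$, summation gives $\sum_i\alpha_i\le c(1+\mathrm E|v|)<\infty$. With $R_i=\sum_{j>i}\alpha_j$, we have $d_i=2^{-i/2}R_i/\alpha_i$.

The same construction, applied to the scalar $\|\mathbf u_1\|$, produces a summable positive sequence $\alpha_i^*$ such that

$$\mathrm E\min\{\|\mathbf u_1\|^2/(2^i\alpha_i^*)^2,\,1\}\le2^{-i}.$$

Fix $l\ge1$ and let $n=2^{i+l}$. Since $y\mapsto\min(y,1)$ is subadditive on $[0,\infty)$,

$$P(\|\mathbf U\|>2^{i+2l}\alpha^*_{i+2l})\le n2^{-i-2l}=2^{-l}.$$

Combine this with Lemma 4.2 for $L=2^l$. On $\Omega_n$, outside an event of probability at most $c2^{-l}$,

$$n^{-1/2}T_n\|\mathbf U\|\le8^l\alpha^*_{i+2l}R_i/\alpha_i.$$

Now $\sum_{i\ge1}\alpha_i/R_i\ge\sum_{i\ge1}\log(R_{i-1}/R_i)=\infty$, whereas $\sum_i\alpha^*_{i+2l}<\infty$. So the right side has lower limit zero as $i\to\infty$. Choose increasing indices $i_l$ for which it is at most $2^{-l}$, and set $n_l=2^{i_l+l}$. The Borel–Cantelli lemma, (7), (8) and (10) show that $\hat{\boldsymbol\gamma}_{n_l}\to\boldsymbol\gamma$ almost surely. □

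## 5. Divergence

We now show that the exponents in Theorems 3.1 and 4.4 cannot be lowered. In view of Proposition 3.2, we assume that

$$\mathbf D\ne\mathbf 0\qquad\text{and}\qquad\liminf_{n\to\infty}\|\mathbf h_n\|>0.\tag{18}$$

The construction combines two effects. Very large values of a coordinate of $\mathbf v_i$ that have not yet occurred leave a negative drift in its sample mean, as in the unfavourable "fair" games of Feller [4]. Large values that have already occurred inflate the coefficient $\mathbf B$ by which this drift is multiplied. We let the $k$ coordinates take turns, so that one of them is always waiting for its next very large value. This cyclic arrangement resembles the regular graphs of Schmidt and Summerer [16] in Diophantine approximation.

Fix $1<r<2$ and integers $1\le t_1<t_2<\cdots$, and put $N_j=2^{t_j}$. For $y\ge1$ and $1\le l\le k$, let $\pi_l(y)$ be the largest element of $\{1,N_l,N_{l+k},N_{l+2k},\ldots\}$ not exceeding $y$. Define

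$$\phi(y)=\frac{y^b}{(2/b+\log y)^2},\qquad f(y)=y^{1/2}\phi(y),\qquad g_l(y)=y^{1/2}\phi(\pi_l(y)).$$

The function $\phi$ is increasing, so $0<g_l\le f$. Let $W_{il}$, for $i\ge1$ and $0\le l\le k$, be independent copies of a variable $W$ with $P(W>y)=1/y$ for $y\ge1$. Set

$$v_{il}=g_l(W_{il})-\mathrm Eg_l(W)\quad(1\le l\le k),\qquad\zeta_i=\sum_{l=0}^k\{f(W_{il})-\mathrm Ef(W)\}.\tag{19}$$

These variables have finite $r$th moments, because

$$\mathrm Ef(W)^r=\int_1^\infty y^{-1}(2/b+\log y)^{-2r}\,dy<\infty.$$

The coordinates of $\mathbf v_i=(v_{i1},\ldots,v_{ik})'$ are independent and have densities. The independent summand $f(W_{i0})$ then gives $(\zeta_i,\mathbf v_i)$ a joint density.

Extend a nonzero row $\mathbf d'$ of $\mathbf D$ to a basis of linear forms on $\Re^q$. Prescribe $\mathbf d'\mathbf u_i=\zeta_i$, and let the other $q-1$ forms of $\mathbf u_i$ be standard normal and independent of everything else. This defines a law $\mathcal G\in\mathscr G_r$. By (7), one column of $\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma$ is

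$$\mathbf e_n=\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf X'(\boldsymbol\zeta-\mathbf V\boldsymbol\beta),\qquad\boldsymbol\beta=(\mathbf V'\mathbf{QV})^{-1}\mathbf V'\mathbf Q\boldsymbol\zeta,\tag{20}$$

where $\boldsymbol\zeta=(\zeta_1,\ldots,\zeta_n)'$.

We write $A_n\lesssim B_n$, or $B_n\gtrsim A_n$, if there is a constant $c$ such that, almost surely, $A_n\le B_n\log^cn$ for all large $n$.

**Lemma 5.1.** *Let $j=j(n)$ be the least index with $N_j>n\log^2n$. For the law just defined, $\mathbf e_n=\Delta_n\mathbf h_n+\boldsymbol\varepsilon_n$, where $\Delta_n$ is a scalar and*

$$\|\boldsymbol\varepsilon_n\|\lesssim n^{-\kappa},\qquad\Delta_n\gtrsim n^b\,N_j^{-\kappa}\,N_{j-k}^{-b}\,t_j^{-2}.\tag{21}$$

**Proof.** Let $\mathbf V_l$ be the $l$th column of $\mathbf V$, and put $M_l=\max_{i\le n}W_{il}$ and $G_l=g_l(M_l)$. Statements about the sample are meant almost surely and for all large $n$.

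*First, we estimate the column lengths.* The series $\sum P(W>i\log^2i)$ converges, and $P(M_l<n/\log^2n)\le\exp(-\log^2n)$. By the Borel–Cantelli lemma, $W_{il}\le i\log^2i$ for large $i$, and

$$n/\log^2n\le M_l\le n\log^2n.\tag{22}$$

The series $\sum_{i\ge2}\min(W_{il},i\log^2i)/(i\log^3i)$ has finite expectation. So Kronecker's lemma gives $\sum_{i\le n}W_{il}\lesssim n$.

The ratio $g_l(y)^2/y$ is nondecreasing and at least $\phi(1)^2$. Therefore $G_l^2\gtrsim n$ and

$$\sum_{i\le n}g_l(W_{il})^2\le\frac{G_l^2}{M_l}\sum_{i\le n}W_{il}\lesssim G_l^2.$$

One entry of $\mathbf V_l$ equals $G_l-\mathrm Eg_l(W)$. Thus

$$G_l/2\le\|\mathbf V_l\|\lesssim G_l.\tag{23}$$

*Second, we estimate $\boldsymbol\beta$.* Let $\boldsymbol\Lambda=\operatorname{diag}(\|\mathbf V_1\|,\ldots,\|\mathbf V_k\|)$. For $l\ne l'$, the product $v_{il}v_{il'}$ has mean zero and a finite $r$th moment, by independence. The Marcinkiewicz–Zygmund law gives $\mathbf V_l'\mathbf V_{l'}=o(n^a)$. By Lemma 2.2, $\mathbf V'\mathbf P_X\mathbf V=o(n^{2b})=o(n^a)$ and $\|\mathbf V_l\|^2\ge2c_0n$. Hence

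$$\boldsymbol\Lambda^{-1}\mathbf V'\mathbf{QV}\boldsymbol\Lambda^{-1}=\mathbf I+o(n^{-\kappa}).\tag{24}$$

Expand $\mathbf V_l'\boldsymbol\zeta$ using (19). By the strong law, the terms involving centring constants contribute $O(n)$. All other terms are positive, and one of them is $G_lf(M_l)$. So

$$\frac{\mathbf V_l'\mathbf Q\boldsymbol\zeta}{\|\mathbf V_l\|}\ge\frac{G_lf(M_l)}{\|\mathbf V_l\|}-O(n^{1/2})-\|\mathbf P_X\boldsymbol\zeta\|\gtrsim n^a,$$

by (8), (22), (23) and $a>1/2$. The left side is also at most $\|\boldsymbol\zeta\|=o(n^a)$. By (24),

$$\boldsymbol{\Lambda\beta}=\boldsymbol\Lambda^{-1}\mathbf V'\mathbf Q\boldsymbol\zeta+o(n^{a-\kappa}).$$

Since $\kappa>0$, every $\beta_l$ is positive, and

$$n^a/G_l\lesssim\beta_l\lesssim n^a/G_l.\tag{25}$$

*Third, we isolate the drift.* Fix $l$ and put $\delta_l(y)=\mathrm E[g_l(W);W\ge y]$. For integers $s\ge1$, let $\eta_{is}=g_l(W_{il})1\{W_{il}<2^s\}$. The function $\pi_l$ is constant on $[2^{s-1},2^s)$, so

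$$\mathrm E\eta_{is}^2\le2^{1-s}g_l(2^{s-1})^2\,\mathrm E[W;W<2^s]\le2s2^{-s}g_l(2^{s-1})^2.$$

By Kolmogorov's maximal inequality and (2),

$$P\Bigl(\max_{n\le s^32^s}\Bigl\|\sum_{i\le n}\mathbf x_i(\eta_{is}-\mathrm E\eta_{is})\Bigr\|>s^3g_l(2^{s-1})\Bigr)\le cs^{-2}.$$

Almost surely, only finitely many of these events occur. We may therefore use the complementary bound at the random index $s=s_l$ defined by $2^{s-1}\le M_l<2^s$. For this index, (22) gives $n\le s^32^s$ and $s=O(\log n)$. Moreover, $v_{il}=\eta_{is}-\mathrm E\eta_{is}-\delta_l(2^s)$ for all $i\le n$, the expectation being computed for fixed $s$. Consequently,

$$\|\mathbf X'\mathbf V_l+\delta_l(2^{s_l})\mathbf X'\mathbf 1_n\|\lesssim G_l.\tag{26}$$

Substituting (8), (25) and (26) in (20) gives the required decomposition, with $\|\boldsymbol\varepsilon_n\|\lesssim n^{a-1}=n^{-\kappa}$ and

$$\Delta_n=\sum_{l=1}^k\beta_l\,\delta_l(2^{s_l}).$$

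*Finally, we bound $\Delta_n$ from below.* All its terms are positive, and we keep the one with $l\equiv j\pmod k$. By (22), $M_l<N_j$. Hence $2^{s_l}\le N_j$ and $\pi_l(M_l)\le N_{j-k}$, which give

$$\delta_l(2^{s_l})\ge g_l(N_j)/N_j\ge cN_j^{-\kappa}t_j^{-2},\qquad G_l\lesssim n^{1/2}N_{j-k}^b.$$

Together with (25), these bounds prove (21). □

Different choices of the sequence $t_j$ now give the lower bounds.

**Theorem 5.2.** *Assume (18).*

*(i) Let $1\le r<2$ and $\omega<2/r-3/2$. There are $\mathcal G\in\mathscr G_r$ and nonrandom $n_j\to\infty$ such that $n_j^{-\omega}\|\hat{\boldsymbol\gamma}_{n_j}-\boldsymbol\gamma\|\to\infty$ almost surely.*

*(ii) Let $k\ge2$ and $1<r<2k/(k+1)$. There is $\mathcal G\in\mathscr G_r$ such that $n^{-\omega_k(r)}\|\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma\|\to\infty$ almost surely as $n\to\infty$.*

*(iii) Let $k\ge1$, $1\le r<2$ and $\omega<\omega_k(r)$. There is $\mathcal G\in\mathscr G_r$ such that $n^{-\omega}\|\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma\|\to\infty$ in probability as $n\to\infty$.*

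**Proof.** (i) Increasing $r$ slightly if necessary, we may assume $r>1$. Take $t_j=j!$ and $n_j=\lfloor N_j/t_j^3\rfloor$. For large $j$ we have $j(n_j)=j$, $N_j=n_j^{1+o(1)}$ and $N_{j-k}=n_j^{o(1)}$. By (21), $\Delta_{n_j}\ge n_j^{b-\kappa-o(1)}$. This dominates $\|\boldsymbol\varepsilon_{n_j}\|$ because $b>0$. The assertion follows from (18).

(ii) Write $\tau=\tau_k(r)$. The infimum in (5) is attained only at $\rho=\{(k-1)b/\kappa\}^{1/k}>1$. Hence $0<\tau<1/2$ and

$$\kappa\rho=\frac{k-1}{k}\,\tau,\qquad b\rho^{1-k}=\frac1k\,\tau.\tag{27}$$

Take $t_j=j+\lfloor j^{1/2}\rho^j\rfloor$. For $j=j(n)$ we have $N_{j-1}\le n\log^2n<N_j$. Thus $\log t_j$ and $\log\log n$ are $O(j)$, and $\log_2n\ge t_{j-1}-O(j)$. By (21) and (27), almost surely for all large $n$,

$$\begin{aligned}\log_2\bigl(n^{-\omega_k(r)}\Delta_n\bigr)&\ge\tau t_{j-1}-\kappa t_j-bt_{j-k}-O(j)\\&=\tau\rho^{j-1}\Bigl\{(j-1)^{1/2}-\frac{k-1}{k}j^{1/2}-\frac1k(j-k)^{1/2}\Bigr\}-O(j).\end{aligned}$$

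Expand the square roots about $j-1$. The constant and linear terms cancel, and the expression in braces is asymptotic to $(k-1)/(8j^{3/2})$. So $n^{-\omega_k(r)}\Delta_n\to\infty$. Since $\omega_k(r)=b-\tau>-\kappa$, we also have $n^{-\omega_k(r)}\boldsymbol\varepsilon_n\to\mathbf 0$. Now use (18).

(iii) For $1<r<2k/(k+1)$, this follows from (ii). For $r=1$ and $k\ge2$, it follows from (ii) and the continuity of $\omega_k$ at 1.

In the remaining cases $\omega_k(r)=1/r-1$. Choose $\alpha\in(r,2)$ with $1/\alpha-1>\omega$. In place of (19), let $\mathbf v_i$ be standard normal, and let $\zeta_i$ be an independent symmetric $\alpha$-stable variable. By (20), $\mathbf e_n=\mathbf F\boldsymbol\zeta$ for a matrix $\mathbf F$ that depends on the sample only through $\mathbf V$.

The proof of (10) applies with $\mathbf 1_n$ in place of $\mathbf U$, and gives $\|\mathbf F\mathbf 1_n-\mathbf h_n\|\le cT_n\to0$. By (18), eventually some row $\mathbf w'$ of $\mathbf F$ satisfies $|\mathbf w'\mathbf 1_n|\ge c$. Hölder's inequality then gives $(\sum_i|w_i|^\alpha)^{1/\alpha}\ge cn^{1/\alpha-1}$. Given $\mathbf V$, the variable $\mathbf w'\boldsymbol\zeta$ is distributed as $(\sum_i|w_i|^\alpha)^{1/\alpha}\zeta_1$. This proves the assertion. □

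Theorems 3.1, 4.4 and 5.2 together yield the classification announced in Section 1.

**Corollary 5.3.** *Assume (18), let $1\le r<2$, and let $r_k$ be given by (3).*

*(a) If $r\ge4/3$, then $\hat{\boldsymbol\gamma}_n$ is strongly consistent for every $\mathcal G\in\mathscr G_r$. If $r<4/3$, then for some $\mathcal G\in\mathscr G_r$ its norm tends to infinity almost surely along a nonrandom subsequence.*

*(b) If $k\ge2$ and $r\le r_k$, then $\|\hat{\boldsymbol\gamma}_n\|\to\infty$ almost surely for some $\mathcal G\in\mathscr G_r$.*

*(c) If $k=1$, or if $k\ge2$ and $r>r_k$, then for every $\mathcal G\in\mathscr G_r$ there is a nonrandom subsequence along which $\hat{\boldsymbol\gamma}_n\to\boldsymbol\gamma$ almost surely.*

**Proof.** Part (a) follows from Theorem 3.1 and Theorem 5.2(i) with $\omega=0$.

For $k\ge2$ and $r>1$, the infimum in (5) is attained. So $\omega_k(r)\ge0$ if and only if

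$$\frac{2r-2}{2-r}=\frac\kappa b\le\max_{\rho\ge1}(\rho^{-1}-\rho^{-k})=\mu_k,$$

that is, if and only if $r\le r_k$. By (6), this forces $1<r_k<2k/(k+1)$. Theorem 5.2(ii) at $r=r_k$ now gives (b), because $\mathscr G_{r_k}\subset\mathscr G_r$ for $r\le r_k$.

In (c), either $\omega_k(r)<0$ or $k=r=1$. In both cases Theorem 4.4 applies with $\omega=0$. □

*Remark 5.4.* The laws in Theorem 5.2(ii) also affect testing. Let $\mathbf C$ and $\mathbf D$ have full row rank. For the hypothesis $\boldsymbol\gamma=\mathbf 0$, Corollary 4.3 of [8] uses the statistic

$$\{\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf C'\}^{-1/2}\,\hat{\boldsymbol\gamma}_n\,\{\mathbf D(\mathbf Z'\hat{\boldsymbol\Sigma}^{-1}\mathbf Z)^{-1}\mathbf D'\}^{-1/2},$$

which is asymptotically standard normal when the covariance matrix is finite. By the Gauss–Markov inequality and (8), $(\mathbf Z'\hat{\boldsymbol\Sigma}^{-1}\mathbf Z)^{-1}\le\mathbf K'\hat{\boldsymbol\Sigma}\mathbf K=o(n^{2b})$. Under (18) and these laws, the norm of the statistic therefore eventually exceeds $n^{1/2-\tau_k(r)}$, which tends to infinity. A true hypothesis is then rejected for all large $n$. When $k\ge3$, this can happen even though the estimator is strongly consistent.

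We close with two familiar designs.

*Example 5.5.* As in Potthoff and Roy [14], let there be $m$ groups, with subjects assigned to them in rotation. Each subject is measured at the same $p$ distinct times, and each group has a polynomial growth curve of degree $q-1$. The rows of $\mathbf X$ are group indicators, so $\mathbf R=\mathbf I_m/m$ and $\mathbf h_n=\mathbf C\mathbf 1_m$.

For $\mathbf D\ne\mathbf 0$ there are then only two cases. If $\mathbf C\mathbf 1_m=\mathbf 0$, as for differences between the curves, a finite mean ensures weak consistency by Proposition 3.2. Otherwise, as for the curves themselves, Corollary 5.3 applies. With straight lines fitted to four time points, $k=2$. A moment of order $4/3$ is then needed to guarantee consistency. With only a moment of order $10/9$, the estimated coefficients can tend to infinity almost surely, while ordinary least squares converges on the same data.

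Next, take $m=q=1$, $\mathbf X=\mathbf 1_n$, $\mathbf Z=(1,0,\ldots,0)'$ and $\mathbf C=\mathbf D=1$. Then (4) is the least-squares control variate estimator of [6, 13] with $k$ controls, and $\mathbf h_n=1$. Its strong law of large numbers holds throughout $\mathscr G_r$ exactly when $r\ge4/3$. With one control, it always converges to the mean along a subsequence. With two controls, it can converge almost surely to $+\infty$.
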